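# Transparency as Commitment: The Long-Run Behavior of Q-Learning with Strategic Consumers

Claude

*Autonomous unpublished manuscript*

A firm uses Q-learning against short-lived consumers who see the algorithm's inputs and a noisy signal of its action. We determine the long-run behavior of such a transparent algorithm in generic finite Markov environments. First, from any initial condition, its estimates and its frequency of play converge almost surely, even if the game has no pure equilibrium. Second, the possible limits are exactly the pure policies from which no deviation is profitable both when consumers foresee it and when they do not. Third, the firm's optimal pure commitment is always such a policy. With optimistic initial values, the algorithm learns it with probability arbitrarily close to one, however noisy the signal. Transparency can therefore give an algorithm commitment power, and it can make both the firm and consumers better off than opacity.

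# 1. Introduction

If a firm publishes the data on which its learning algorithm runs, consumers can work out what the algorithm is about to do. They respond to its plans, and it learns from the resulting profits. The convergence theorem for Q-learning (Watkins and Dayan, 1992) assumes a fixed environment and does not apply. Does the algorithm settle down at all? If so, on what?

Waizmann (2024) introduced a model in which to ask these questions. He shows that an *opaque* algorithm, whose inputs are hidden, learns the Stackelberg action if its private information is rich and consumers' signals of its action are precise. For a *transparent* algorithm he proves a local result: under any full-support noise, strict Nash equilibria attract nearby play. This suggests that transparency pulls an algorithm back to equilibrium, much as noise does to the rational first mover in Bagwell (1995). It leaves open what happens from other initial conditions and in games without a pure equilibrium.

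We solve the transparent model globally. We also allow both players' actions to move the state, and the algorithm to discount future profits. The answer rests on a distinction between two kinds of deviation from a policy. A deviation is *overt* if the consumer expects it, and *covert* if she expects the policy to be followed. A policy is *stable* if no deviation pays in both ways.

There are three main results. First, the algorithm always converges. Almost surely its whole table of estimates has a limit, and a single stable policy is played in a fraction of periods tending to one. Second, every stable policy is a possible limit. Third, the Stackelberg policy is always stable, and optimistic initial values select it with probability approaching one as the initial learning and experimentation rates become small. This last result needs no richness condition, and it holds even if the signal is pure noise.

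The mechanism is as follows. Experiments are covert deviations, so they raise the estimate of a tempting action. Once that estimate becomes the highest, however, consumers can see that it is. The deviation turns overt, it does badly, and its estimate drops again. These episodes never stop, but they occupy a vanishing share of time. Consumers discipline the firm simply by best-responding to what they see.

The proof uses a Lyapunov function for Q-learning: the value of a game in which an opponent may stop the firm at any time and pay it its current estimate. We need one condition on the algorithm beyond standard ones. It holds for all step sizes $n^{-\rho}$ with $1/2<\rho<1$, whatever the experimentation schedule.

Section 2 describes the model and Section 3 the results. Section 4 relates them to earlier work, and Section 5 concludes. All proofs are in the Appendix.

# 2. Model and algorithm

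## 2.1. Model

**Environment** There are finite sets $S$ of states, $A$ of actions of the firm, $Y$ of actions of a consumer, and $\Phi$ of signals. A new consumer arrives in every period.

**Timing** In period $t$ the algorithm sees the state $s_t$ and chooses $a_t$. A signal $\phi_t$ is drawn from $p(\cdot|a_t)$, and the consumer chooses $y_t$. The firm's profit $u_t$ and the next state $s_{t+1}$ are then drawn from a law that depends only on $(s_t,a_t,y_t)$. Profit has mean $r(s,a,y)$ and finite variance. Transition probabilities are $P(s'|s,a,y)$. The consumer's expected payoff is $w(s,a,y)$.

**Assumption 1** (Recurrence). *For every map $s\mapsto(a(s),y(s))$, the matrix $P(s'|s,a(s),y(s))$ is irreducible.*

**Information** The algorithm is transparent. The consumer knows its parameters and observes all past states, actions of the firm and profits, as well as $s_t$ and $\phi_t$. She maximizes her expected payoff.

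The signal structure is arbitrary. It has *full support* if $p(\phi|a)>0$ for all $\phi$ and $a$. We assume that in each state the consumer has a unique best response $\mathrm{BR}(s,a)$ to each action $a$. If a signal $\phi$ rules out some action, we also assume that she has a unique best response to the belief proportional to $p(\phi|\cdot)$.

**Example 1** (Waizmann, 2024). A retailer provides high or low quality, and a consumer asks for a repair or returns the product. States are drawn independently with probabilities $q_1,q_2,q_3>0$. Payoffs are deterministic, and the retailer's is listed first.

| | repair | return |
|---|---|---|
| high, in any state | $2,\,3$ | $0,\,2$ |
| low, in state 1 | $-1,\,0$ | $-2,\,1$ |
| low, in state 2 | $3,\,0$ | $1,\,1$ |
| low, in state 3 | $4,\,0$ | $3,\,1$ |

In state 2, low quality is strictly dominant, but the retailer would gain by committing to high quality. ■

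## 2.2. Q-learning

The algorithm keeps a table $Q_t(s,a)$. Write $V_t(s)=\max_aQ_t(s,a)$. The *greedy action* $g_t$ maximizes $Q_t(s_t,\cdot)$, with ties broken by a fixed order. With probability $1-\varepsilon_t$ the algorithm plays $g_t$. Otherwise it experiments with a uniformly drawn action. Consumers do not see this randomization.

Only the entry that was played is updated:
$$Q_{t+1}(s_t,a_t)=(1-\beta_t)\,Q_t(s_t,a_t)+\beta_t\big(u_t+\delta V_t(s_{t+1})\big),\qquad \beta_t=\alpha_{n_t(s_t,a_t)}.$$
Here $\delta\in[0,1)$, and the counter $n_t(s,a)$ rises by one after each play of $(s,a)$.

Periods are numbered $K,K+1,\dots$, all counters start at $K$, and the initial table is $Q^0$. The usual convention is $K=1$. A larger $K$ discards the first terms of $(\alpha_n)$ and $(\varepsilon_t)$, so that the algorithm starts with smaller steps and fewer experiments. Let $E_t=\varepsilon_1+\dots+\varepsilon_t$.

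**Assumption 2** (Rates). *The sequences $(\alpha_n)$ and $(\varepsilon_t)$ are nonincreasing with values in $(0,1]$, and:*

- *(a) $\sum_n\alpha_n^2<\infty$, and $1/\alpha_{n+1}-1/\alpha_n\le\kappa$ for some constant $\kappa$;*
- *(b) $\varepsilon_t\to0$ and $E_t\to\infty$;*
- *(c) $\varepsilon_t\,\alpha_{\lceil xE_t\rceil}/\alpha_t\to0$ for every $x>0$.*

Part (a) implies $\sum_n\alpha_n=\infty$. Apart from monotonicity of the step size, Waizmann's assumptions imply (a) and (b).

Part (c) is additional. It says that experiments move an estimate more slowly than greedy play does. If $\alpha_n\propto n^{-\rho}$, the ratio in (c) is at most $x^{-\rho}\varepsilon_t^{1-\rho}$, because $E_t\ge t\varepsilon_t$. So (c) follows from (b) whenever $1/2<\rho<1$. For $\rho=1$ it holds if $t\varepsilon_t/E_t\to0$, as with $\varepsilon_t\propto1/t$. We do not cover $\rho=1$ with slower decay of experimentation, such as $\varepsilon_t=t^{-1/2}$.

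Waizmann's environment is the case of independent states and $\delta=0$. He breaks ties at random. With his countably many shocks and $\alpha_n<1$, ties never occur for almost every $Q^0$, so that the two rules then agree.

# 3. Results

## 3.1. Overt and covert deviations

A consumer can compute $g_t$. Once experiments are rare, she is nearly sure that $g_t$ was played, unless the signal rules it out. Hence there is a period $t_0$ from which $y_t=y(s_t,g_t,\phi_t)$, defined as follows. If $p(\phi|g)>0$, then $y(s,g,\phi)=\mathrm{BR}(s,g)$. Otherwise it is the best response to the belief proportional to $p(\phi|\cdot)$.

Given continuation values $W\in\mathbb R^S$, the value of playing $a$ when the consumer expects $g$ is
$$H(s,a,g;W)=\sum_\phi p(\phi|a)\Big[r\big(s,a,y(s,g,\phi)\big)+\delta\sum_{s'}P\big(s'|s,a,y(s,g,\phi)\big)W(s')\Big].$$

A *policy* is a map $\pi:S\to A$. The value $V^\pi$ of committing to it is the unique solution of $V^\pi(s)=H(s,\pi(s),\pi(s);V^\pi)$. The *overt* and *covert* values of action $b$ are
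$$O^\pi(s,b)=H(s,b,b;V^\pi),\qquad C^\pi(s,b)=H(s,b,\pi(s);V^\pi).$$

**Assumption 3** (Genericity). *For all $\pi$, $s$ and $b\ne\pi(s)$, neither $O^\pi(s,b)$ nor $C^\pi(s,b)$ equals $V^\pi(s)$.*

This excludes finitely many hyperplanes of mean profits. It implies that different policies have different value functions. Assumptions 1–3 are in force from now on.

**Definition 1.** *A policy $\pi$ is* stable *if*
$$\min\{O^\pi(s,b),\,C^\pi(s,b)\}<V^\pi(s)\qquad\text{for all } s \text{ and all } b\ne\pi(s).$$

The *Stackelberg policy* $\pi^*$ maximizes $V^\pi(s)$ in every state. By dynamic programming, it exists and is the only policy with no profitable overt deviation. It is therefore stable.

Call a policy *Nash* if it has no profitable covert deviation. With full-support signals, Nash policies are the firm's strategies in the strict Markov perfect equilibria of the simultaneous-move game. They too are stable. A stable policy need be neither Stackelberg nor Nash, since different deviations can fail for different reasons.

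## 3.2. Convergence

**Example 1** (continued). Let $\delta=0$, let signals have full support, and consider state 2. Suppose that high quality is greedy and its estimate is near 2. Each experiment with low quality earns 3, so the estimate for low quality climbs until it passes 2. Consumers then expect low quality and return the product. Low quality now earns 1 and quickly loses its lead. The estimate for high quality has barely moved in the meantime. Both estimates converge to 2, and the strictly dominated action is played almost all the time. ■

**Theorem 1** (Convergence). *For every $Q^0$ and $K$, there is almost surely a (random) stable policy $\pi$ with the following properties.*

1. *Among the periods spent in state $s$, the fraction in which $(a_t,y_t)=(\pi(s),\mathrm{BR}(s,\pi(s)))$ converges to one.*
2. *For all $(s,a)$,*
$$Q_t(s,a)\to\min\{V^\pi(s),\,C^\pi(s,a)\}.$$
3. *Let $b\ne\pi(s)$. If $C^\pi(s,b)<V^\pi(s)$, then $b$ is greedy in state $s$ finitely often. Otherwise it is greedy infinitely often, and the fraction of plays of $(s,b)$ at which $b$ is greedy converges to*
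$$\frac{C^\pi(s,b)-V^\pi(s)}{C^\pi(s,b)-O^\pi(s,b)}.$$

*Proof in Appendix A.1.*

We write $\pi_\infty$ for the limit policy. By part 3, a tempting deviation is foreseen just often enough to make it break even. In the example, consumers foresee half of the low-quality plays in state 2.

Part 3 also shows that the greedy policy is eventually constant if and only if $\pi_\infty$ is Nash. An analysis that looks only for rest points of the greedy policy misses every other limit.

To see why play cannot cycle, consider one state and $\delta=0$. An action that stops being greedy keeps its estimate for a long time, so the algorithm can return to it if its successor disappoints. A lasting switch must therefore raise the commitment value, and there are only finitely many such values.

With several states, each estimate depends on the others, and they move at different speeds. We measure what the algorithm has secured by the solution $L$ of
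$$L(s)=\max_a\min\{Q(s,a),\,H(s,a,a;L)\}.$$
This is the firm's commitment value when an opponent may end the game after any choice $(s,a)$ and pay $Q(s,a)$. Without sampling noise, greedy updates never lower $L$. Moreover, $L$ can stall only near one of the finitely many vectors $V^\pi$. Experiments can lower it, but too slowly to undo a step from one of these vectors to the next.

## 3.3. Which policy is learned

**Theorem 2** (Possible limits). *Let $\pi$ be stable.*

1. *There is a nonempty open set of initial tables on which $\mathbb P[\pi_\infty=\pi]\to1$ as $K\to\infty$.*
2. *Suppose that profit, conditional on any $(s,a,y)$ and any possible next state, has support $\mathbb R$. Then $\mathbb P[\pi_\infty=\pi]>0$ for every $Q^0$ and $K$.*

*Proof in Appendix A.2.*

With Gaussian profit shocks, for instance, the support of $\pi_\infty$ is exactly the set of stable policies. The parameters affect only the probabilities. The next result shows how the firm can use them.

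**Theorem 3** (Optimism selects commitment). *Let $\sigma$ be a policy with $Q^0(s,\sigma(s))\ge V^\sigma(s)$ for all $s$. Then*
$$\mathbb P\big[V^{\pi_\infty}(s)\ge V^\sigma(s)\text{ for all }s\big]\to1\qquad\text{as }K\to\infty.$$
*In particular, if all entries of $Q^0$ are at least $\max r/(1-\delta)$, then $\mathbb P[\pi_\infty=\pi^*]\to1$, for every signal structure.*

*Proof in Appendix A.3.*

We call a table as in the second statement *optimistic*. To choose one, the firm needs only an upper bound on mean profit. The algorithm never observes consumers' actions and knows nothing of their preferences.

In some environments no optimism is needed.

**Corollary 1.** *In each of the following cases, $\pi_\infty=\pi^*$ almost surely for every $Q^0$ and $K$.*

1. *Surprising the consumer never hurts the firm, that is, $C^\pi\ge O^\pi$ for all $\pi$. This holds for any signal structure if $\delta=0$ and $w=-r$.*
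2. *The signal reveals the action with probability $\ell$ and is blank otherwise, and $\ell$ exceeds a threshold that is below one and depends only on the environment and $\delta$.*

*Proof in Appendix A.4.*

The first case includes zero-sum inspection games that have no pure equilibrium. More generally, temptation alone never keeps a transparent algorithm from the Stackelberg policy. It can be trapped elsewhere only if there is a better action that pays when consumers expect it and fails when they do not.

## 3.4. Comparison with an opaque algorithm and a strategic firm

We now return to Waizmann's environment. Payoffs are long-run expected averages. If the algorithm is opaque, a consumer observes only the date and her signal.

**Proposition 1.** *Let states be independent with distribution $q$, let $\delta=0$, and let signals have full support. Put $u^{\mathrm{Stack}}=\sum_sq(s)V^{\pi^*}(s)$.*

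1. *The profit of an optimistic transparent algorithm tends to $u^{\mathrm{Stack}}$ as $K\to\infty$.*
2. *A strategic firm facing consumers with the same information earns at most $u^{\mathrm{Stack}}$ in any pure-strategy equilibrium.*
3. *In Example 1, suppose that $q_3\,p(\phi|\mathrm{low})>(1-q_3)\,p(\phi|\mathrm{high})$ for all $\phi$. For large $K$, an optimistic transparent algorithm gives both the firm and consumers strictly more than every opaque algorithm satisfying Assumption 2(a)–(b).*

*Proof in Appendix A.4.*

Under his richness condition, Waizmann's Proposition 1 shows that opaque profit approaches $u^{\mathrm{Stack}}$ as signals become perfect. It also shows that transparent profit is strictly below $u^{\mathrm{Stack}}$ for any fixed parameters, unless consumers have a dominant action. Part 1 is consistent with this, but shows that the shortfall can be made arbitrarily small at every level of noise.

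By parts 1 and 2, the best transparent algorithms do essentially as well as a strategic firm. The strict gap in Waizmann's Example 3 arises when consumers do not see the current state.

Part 3 reverses the ranking of the two regimes. For any full-support signal structure, its hypothesis holds once $q_3$ is large enough.

# 4. Related literature

The model, the notion of transparency and the running example are due to Waizmann (2024). So is the observation, which builds on Bagwell (1995), that consumers eventually ignore noisy signals about a transparent algorithm. He proves local stability of strict Nash equilibria and convergence under perfect signals. Under Assumption 2, Theorem 2 and Corollary 1 extend these findings.

The closest other work is Bell, Linsefors, Oesterheld, and Skalse (2021), on reinforcement learning in environments that react to the learner's policy. They show that a convergent policy must be ratifiable, which corresponds to our Nash condition. They also note that action frequencies may converge when the policy does not. For one state, they derive necessary conditions on limit frequencies, assuming that these exist. The either-or form of Definition 1 appears among those conditions. What we add is that the limit exists, that the condition is sufficient, that optimism selects the best limit, and that all this holds with controlled states and discounting.

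The idea that persistent estimates can sustain a dominated action along a tie between Q-values is the "spontaneous coupling" of Banchio and Mantegazza (2023). They study a fluid approximation of interacting algorithms with constant rates. Asker, Fershtman, and Pakes (2022) find related effects in simulations. Our results concern the exact stochastic process facing rational consumers. That high initial values can substitute for exploration in a fixed environment goes back at least to Even-Dar and Mansour (2001).

Two papers show what can happen when the opponent's response in one state depends on the policy in other states. Gerstgrasser and Parkes (2023) give a Markov game with a forward-looking follower in which Q-learning cannot learn the optimal commitment. Calvano, Possnig, and Tolvanen (2026) study a privately informed Q-learning sender and find no stable outcome when interests conflict. Zhong, Yang, Wang, and Jordan (2021) learn Stackelberg policies against myopic followers with algorithms designed for that purpose, whereas we leave Q-learning unchanged.

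On the technical side, we separate noise from drift as in Tsitsiklis (1994). Asynchronous policy iteration can cycle even in a fixed environment (Williams and Baird, 1993). Bertsekas and Yu (2012) repair it by building a stopping option into the algorithm. Our function $L$ uses a stopping option too, but only in the analysis.

# 5. Conclusion

A transparent Q-learning algorithm converges against strategic consumers, and its possible limits are the policies from which no deviation pays both overtly and covertly. The optimal pure commitment is one of them, and optimism selects it. The risk that transparency poses to the firm is a coordination failure, which a suitable initialization makes arbitrarily unlikely.

Two questions remain open. One is whether Assumption 2(c) can be dropped for the step size $1/n$. The other is which games yield convergence when consumers see the algorithm's past inputs but not its current state.

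# A. Proofs

Norms are maximum norms, and inequalities between vectors hold componentwise. Let $\bar r=\max|r|$. Let $\mathcal F_t$ be the history up to and including $s_t$. The *target* of the update in period $t$ is $z_t=u_t+\delta V_t(s_{t+1})$. For $t\ge t_0$, its mean given $\mathcal F_t$ and $a_t$ is
$$f_t=H(s_t,a_t,g_t;V_t).$$
Write $H_aW(s)=H(s,a,a;W)$. The map $H$ is monotone in $W$, and adding a constant $x$ to $W$ adds $\delta x$ to $H$. Let $d>0$ be a lower bound on all nonzero differences $|V^\pi(s)-V^\sigma(s)|$.

We use the following *maximal inequality* (Chow, 1960). If $(m_j)$ is a martingale with $m_0=0$, and $0<b_1\le b_2\le\cdots$ are constants, then
$$\mathbb P\Big[\sup_j|m_j|/b_j\ge x\Big]\le x^{-2}\sum_j\mathbb E[(m_j-m_{j-1})^2]/b_j^2 .$$

## A.1. Proof of Theorem 1

### Regular paths

The *length* of an interval $I=[t,t')$ of periods is $\tau(I)=\sum_{k\in I}\alpha_k$. A *block* is an interval with length in $[1,2]$. Since $\alpha_k\le1$, any interval can be cut into pieces with length in $[R,R+1]$ and a shorter remainder.

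Counters satisfy $n_t\le t$, so $\beta_t\ge\alpha_t$. Put $\lambda_t(s,a)=\varepsilon_t\alpha_{n_t(s,a)}/|A|$, which is nonincreasing in $t$. The constant $c\in(0,1]$ below depends only on $P$ and is defined in Appendix A.5. Let $c_1=c/(2|A|)$.

Let $B\ge\bar r/(1-\delta)$, $\eta\in(0,1)$ and $T\ge\max\{t_0,K\}$. A path of play is *$(B,\eta,T)$-regular* if the following hold for all $t\ge T$, all finite intervals $I\subset[T,\infty)$ and all $(s,a)$.

- **(R1)** There are tables $X_t$ with $\|X_t-Q_t\|\le\eta$ that are updated like $Q_t$, but with target $f_t$ in place of $z_t$. Moreover, $\|X_t\|,\|Q_t\|,|f_t|\le B$.
- **(R2)** $\sum_{k\in I}\alpha_k\mathbb 1\{s_k=s\}\ge c\,\tau(I)-\eta$.
- **(R3)** $\alpha_{n_t(s,a)}\le\eta$ and $\lambda_t(s,a)\le\eta\,\alpha_t$.
- **(R4)** For every $g\ne a$,
$$\Big|\sum_{k\in I}\mathbb 1\{s_k=s,\,g_k=g\}\big(\beta_k\mathbb 1\{a_k=a\}-\lambda_k(s,a)\big)\Big|\le\eta .$$

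**Lemma 1.** *(a) For every $B_0$ there is a $B$ with the following property. Fix $\eta$, and condition on any history at which $\|Q_T\|\le B_0$ and all counters are at least $c_1E_T$. The probability that the path is $(B,\eta,T)$-regular tends to one as $T\to\infty$, uniformly over such histories and over $K\le T$.*

*(b) Almost surely, $(Q_t)$ is bounded, all counters are eventually at least $c_1E_t$, and there is a $B$ such that for every $\eta$ the path is $(B,\eta,T)$-regular for some $T$.*

The proof is in Appendix A.5.

Lemmas 2–6 are deterministic statements about a $(B,\eta,T)$-regular path, and all periods in them are at least $T$. The letter $M$ denotes positive constants that may change from line to line and depend only on the environment, $\delta$, $\kappa$ and $B$. Unless further dependence is stated, "small" means below such a constant.

An update moves $X$ by at most $2B\beta_k$. By (R3) and (R4),
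$$e(I):=\sum_{k\in I}\beta_k\mathbb 1\{a_k\ne g_k\}\le M\eta\,(1+\tau(I)).\tag{1}$$
Assumption 2(a) gives $\alpha_k/\alpha_{k+1}\le1+\kappa\alpha_k$, so
$$1\le\alpha_t/\alpha_{t'}\le\exp\big(\kappa\,\tau([t,t'))\big)\qquad\text{for }t\le t'.\tag{2}$$

### The Lyapunov function

For a table $X$, define
$$\Gamma_XW(s)=\max_a\min\{X(s,a),\,H_aW(s)\}.$$
This is a monotone $\delta$-contraction. Let $L(X)$ be its fixed point. It has four properties.

- **(L1)** If $W\le\Gamma_XW$, then $W\le L(X)$.
- **(L2)** $L(X)(s)\le\max_aX(s,a)$.
- **(L3)** $\|L(X)-L(X')\|\le\|X-X'\|$.
- **(L4)** If $x\ge0$ and $X(s,\sigma(s))\ge V^\sigma(s)-x$ for all $s$, then $L(X)\ge V^\sigma-x$.

Property (L1) follows by iterating $\Gamma_X$, and (L2) is immediate. For (L3), apply (L1) to the table $X'$ and the vector $L(X)-\|X-X'\|$, and then exchange the tables. For (L4), apply (L1) to $V^\sigma-x$.

Write $L_t=L(X_t)$. By (L2), and by (L1) applied to the constant $-B$, we have $\|L_t\|\le B$.

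**Lemma 2.** *For $t\le t'$, $\;L_{t'}\ge L_t-M\eta\,\big(1+\tau([t,t'))\big)$.*

*Proof.* Define $L^\eta$ like $L$, with $H_aW-\eta$ in place of $H_aW$. It satisfies the analogues of (L1)–(L3) and is within $\eta/(1-\delta)$ of $L$.

Consider a period $k$ with $s_k=s$ and $a_k=g_k=a$, and let $W=L^\eta(X_k)$. By (L2), $W\le V_k+\eta$, so $f_k=H_aV_k(s)\ge H_aW(s)-\eta$. The new entry is an average of $X_k(s,a)$ and $f_k$. Hence
$$\min\{X_{k+1}(s,a),\,H_aW(s)-\eta\}\ge\min\{X_k(s,a),\,H_aW(s)-\eta\}.$$
By (L1), $L^\eta(X_{k+1})\ge W$.

In a period with $a_k\ne g_k$, (L3) shows that $L^\eta$ falls by at most $2B\beta_k$. Now use (1). □

The next lemma shows that greedy play wears down estimates that are too high.

**Lemma 3.** *Let $\eta$ be small, $\zeta\ge\eta$, $W\in\mathbb R^S$ and $I=[t,t')$. Suppose that each pair $(s,a)$ satisfies at least one of*

- *(i) $X_k(s,a)\le W(s)+\zeta$ for all $k\in[t,t']$;*
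- *(ii) $H_aW(s)\le W(s)+\zeta$.*

*Then $D_k=\max_{s,a}(X_k(s,a)-W(s))^+$ satisfies $D_{t'}\le2\exp(-\tau(I)/M)\,D_t+M\zeta$.*

*Proof.* Fix $R\ge1$ with $|A|\exp(-(cR-1)/|A|)\le(1-\delta)/2$.

Suppose first that $\tau(I)\le R+1$. A greedy update of a pair of type (ii) has target at most $W(s)+2\zeta+\delta D_k$. Pairs of type (i) are bounded by hypothesis. By induction and (1), for all $k\in[t,t']$,
$$D_k\le\max\{D_t,\,2\zeta/(1-\delta)\}+2B\,e([t,k))\le D_t+M\zeta=:\bar D.\tag{3}$$

Suppose in addition that $\tau(I)\ge R$. Fix $s$, put $m=\delta\bar D+2\zeta$, and let
$$\Psi_k=\sum_a\big(X_k(s,a)-W(s)-m\big)^+\le|A|\bar D .$$
Pairs of type (i) contribute zero throughout.

Consider a period with $s_k=s$ and $a_k=g_k$. The term of $g_k$ is at least $\Psi_k/|A|-2\eta$, because $g_k$ maximizes $Q_k(s,\cdot)$. If this term is positive, the pair has type (ii), so its target is at most $W(s)+m$ and the term shrinks by at least the fraction $\beta_k\ge\alpha_k$. If the term is zero, it stays zero. Thus
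$$\Psi_{k+1}-2|A|\eta\le(1-\alpha_k/|A|)\,(\Psi_k-2|A|\eta).$$

By (R2) and (1), the $\alpha_k$ of these periods sum to at least $cR-\eta-e(I)\ge cR-1$. All other periods together add at most $2B\,e(I)$ to $\Psi$. Therefore $\Psi_{t'}\le(1-\delta)\bar D/2+M\eta$. Since $s$ was arbitrary,
$$D_{t'}\le\tfrac{1+\delta}2D_t+M\zeta .$$

For general $I$, iterate this bound over pieces with length in $[R,R+1]$, and apply (3) to the remainder. □

The following consequence is used twice below. Let $\eta$ be small, $\zeta\ge\eta$ and $\|W\|\le B$, and suppose that $\|L_k-W\|\le\zeta$ for all $k\in[t,t']$. Then
$$\|V_k-W\|\le4B\exp\big(-\tau([t,k))/M\big)+M\zeta\qquad\text{for all }k\in[t,t'].\tag{4}$$
Indeed, if $H_aW(s)>W(s)+2\zeta$, then $H_aL_k(s)>L_k(s)$. The fixed-point equation then forces $X_k(s,a)\le L_k(s)\le W(s)+\zeta$. So Lemma 3 applies with $2\zeta$ and bounds $V_k$ from above. For the lower bound, (L2) gives $V_k\ge L_k-\eta\ge W-2\zeta$.

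**Lemma 4.** *Let $\theta\ge\eta$, $\|W\|\le B$ and $\tau(I)\le2$. If $\|V_k-W\|\le\theta$ for all $k\in I$, then for every $(s,a)$,*
$$|H_aW(s)-W(s)|\,\sum_{k\in I}\alpha_k\mathbb 1\{s_k=s,\,g_k=a\}\le M\theta .$$

*Proof.* Let $\Delta=|H_aW(s)-W(s)|\le2B$. We may assume $\Delta>6\theta$. Let $J$ be the set of $k\in I$ with $s_k=s$ and $g_k=a_k=a$.

For $k\in J$, the entry $X_k(s,a)$ is within $2\theta$ of $W(s)$, and $f_k$ is within $\theta$ of $H_aW(s)$. So all updates in $J$ move the entry in the same direction, each by at least $\alpha_k\Delta/2$.

From just before the first of these updates to just after the last, the entry changes by at most $4\theta+2B\eta$. Its other updates in that time total at most $2B\,e(I)$. Hence $\Delta\sum_{k\in J}\alpha_k\le M\theta$. Periods with $g_k=a\ne a_k$ add at most $\Delta\,e(I)\le M\theta$. □

**Lemma 5.** *For every $B$ and $\theta>0$ there is an $\eta_0>0$ such that every $(B,\eta,T)$-regular path with $\eta\le\eta_0$ satisfies:*

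- *(a) $\limsup_t\|V_t-V^\pi\|\le\theta$ for some policy $\pi$;*
- *(b) $V_t\ge L(Q_T)-\theta$ for all $t\ge T$.*

*Proof. Step 1.* We show that for each $\theta'>0$ there are $R'$ and $\eta'$ with the following property. If $\eta\le\eta'$, every interval of length at least $R'$ contains a period $t$ with $\|L_t-V^\sigma\|\le\theta'$ for some policy $\sigma$.

Fix $\zeta>0$. Choose $R_1$ so that the first term in (4) is at most $\zeta$ when $\tau([t,k))\ge R_1$. Let $N=\lceil4B|S|/\zeta\rceil+1$ and $R'=N(R_1+4)$. Take $\eta\le\min\{\zeta,c/2\}$ so small that Lemma 3 applies and the error in Lemma 2 over length $R_1+4$ is at most $\zeta/(2|S|)$.

An interval of length at least $R'$ contains $N$ consecutive pieces with length in $[R_1+3,R_1+4]$. The sum $\sum_sL_k(s)$ lies in $[-B|S|,B|S|]$, so over one piece $[t,t')$ it rises by at most $\zeta/2$. Put $W=L_t$. For $k\in[t,t']$, Lemma 2 gives $L_k\ge W-\zeta/(2|S|)$. It also gives
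$$L_k(s)\le L_{t'}(s)+\frac{\zeta}{2|S|}\le W(s)+\frac\zeta2+\frac{(|S|-1)\zeta}{2|S|}+\frac{\zeta}{2|S|}=W(s)+\zeta .$$

By (4), the piece contains a block on which $\|V_k-W\|\le M\zeta$. By (R2), each state $s$ has an action $\sigma(s)$ such that $\sum\alpha_k\mathbb 1\{s_k=s,\,g_k=\sigma(s)\}\ge c/(2|A|)$ on this block. Lemma 4 gives $|H_{\sigma(s)}W(s)-W(s)|\le M\zeta$ for all $s$. By the contraction property, $\|W-V^\sigma\|\le M\zeta$. This $M$ does not depend on $\zeta$, so we may take $\zeta=\theta'/M$.

*Step 2.* Let $\theta'<d/3$. Take $\eta\le\min\{\eta',\theta'\}$ so small that the error in Lemma 2 over length $2R'+2$ is at most $\theta'$. Cut $[T,\infty)$ into intervals with length in $[R',R'+1]$. In the $j$-th, choose a period $k_j$ and a policy $\sigma_j$ as in Step 1.

By Lemma 2, $V^{\sigma_{j+1}}\ge V^{\sigma_j}-3\theta'$. By the definition of $d$, this implies
$$V^{\sigma_{j+1}}\ge V^{\sigma_j}.$$
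There are finitely many policies, so $V^{\sigma_j}$ is eventually equal to some $V^\pi$. For $k_j\le t\le k_{j+1}$, Lemma 2 gives
$$V^{\sigma_j}-2\theta'\le L_t\le V^{\sigma_{j+1}}+2\theta'.$$
Thus $\|L_t-V^\pi\|\le2\theta'$ eventually, and (4) yields $\limsup_t\|V_t-V^\pi\|\le M\theta'$.

Moreover, $L_t\ge L_T-\theta'$ for $t\le k_1$, and so $V^{\sigma_1}\ge L_T-2\theta'$. Hence $L_t\ge L_T-4\theta'$ for all $t\ge T$. By (L2) and (L3), $V_t\ge L(Q_T)-6\theta'$. Both claims follow once $\theta'$ is small enough relative to $\theta$. □

### The other entries of the table

Suppose that $\theta\ge\eta$ and that $\|V_k-V^\pi\|\le\theta$ on an interval $I=[t,t')$. By Lemma 4 and Assumption 3, for every subinterval $J$ with $\tau(J)\le2$,
$$\sum_{k\in J}\alpha_k\mathbb 1\{g_k\ne\pi(s_k)\}\le M\theta .\tag{5}$$

Fix $s$ and $b\ne\pi(s)$. The entry $X_{t'}(s,b)$ is a weighted average of $X_t(s,b)$ and the targets of the updates of $(s,b)$ in $I$. Such a target is within $\theta$ of $C^\pi(s,b)$ if $g_k=\pi(s)$, and within $\theta$ of $O^\pi(s,b)$ if $g_k=b$. Call the remaining updates of $(s,b)$ *stray*.

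**Lemma 6.** *If $\theta$ is small, the stray updates have total weight at most $M\theta$ in this average.*

*Proof.* Write $\lambda_k=\lambda_k(s,b)$. Cut any subinterval $J\subset I$ into blocks and a final remainder. Call the pieces $J_1,J_2,\dots$ and their first periods $k_1,k_2,\dots$.

On each block, (R2) and (5) give $\sum\alpha_k\mathbb 1\{s_k=s,\,g_k=\pi(s)\}\ge c/2$. Since $\lambda_k$ is nonincreasing, (2) and (5) then imply
$$\sum_{k\in J_j}\lambda_k\mathbb 1\{s_k=s,\,g_k\ne\pi(s)\}\le M\theta\,\frac{\lambda_{k_j}}{\alpha_{k_j}},$$
$$\frac{\lambda_{k_j}}{\alpha_{k_j}}\le M\sum_{k\in J_{j-1}}\lambda_k\mathbb 1\{s_k=s,\,g_k=\pi(s)\}\qquad(j\ge2).$$
For $j=1$ the ratio is at most one by (R3). Summing over $j$ and applying (R4) on both sides, we obtain
$$\sum_{k\in J}\beta_k\mathbb 1\{k\text{ is stray}\}\le M\theta\Big(1+\sum_{k\in J}\beta_k\mathbb 1\{s_k=s,\,a_k=b\}\Big).$$
Apply Lemma 8(a) of Appendix A.5 along the updates of $(s,b)$, with $v_k=\mathbb 1\{k\text{ is stray}\}-M\theta$. It shows that the stray weight is at most $2M\theta$. □

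**Lemma 7.** *Suppose that $O^\pi(s,b)>V^\pi(s)$. Almost surely on the event $V_t\to V^\pi$, there are only finitely many $t$ with $(s_t,g_t)=(s,b)$.*

*Proof.* Let $\mu=(O^\pi(s,b)-V^\pi(s))/4$ and $\theta=\mu/(10(1+\kappa))$. Fix an integer $B_0$, on which the constants in this proof may depend. Call period $k$ *calm* if $\|V_k-V^\pi\|\le\theta$ and $\|Q_k\|\le B_0$. Call $t$ an *opportunity* if it is calm, $(s_t,g_t)=(s,b)$, and all counters are at least $c_1E_t$.

We claim that there is a $p_0>0$ such that, at every late opportunity, some later period fails to be calm with conditional probability at least $p_0$.

The claim implies the lemma. Let $\Lambda$ be the event that all periods after a given date are calm. By Lévy's zero–one law, $\mathbb P[\Lambda|\mathcal F_t]\to1$ almost surely on $\Lambda$. So there are finitely many opportunities on $\Lambda$. Now take the union over dates and over $B_0$, and use Lemma 1(b).

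To prove the claim, let $t=k_1<k_2<\cdots$ be the visits to $s$ from $t$ on. Visit $j$ is *live* if $b$ is greedy at $k_1,\dots,k_j$ and all periods in $[t,k_j]$ are calm. At a live visit, with $k=k_j$, put
$$\xi_j=\big(z_k-Q_k(s,b)\big)\mathbb 1\{a_k=b\},\qquad\omega_j=\beta_k\,|z_k-Q_k(s,a_k)|\,\mathbb 1\{a_k\ne b\}.$$
At other visits put $\xi_j=\mu$ and $\omega_j=0$.

Let $\bar\alpha=\alpha_{\lceil c_1E_t\rceil}\ge\alpha_t$ and $\nu=\varepsilon_t\bar\alpha/\alpha_t$. By Assumption 2(c), $\nu\to0$ as $t\to\infty$. For large $t$, conditionally on $\mathcal F_{k_j}$,
$$\mathbb E\xi_j\ge\mu,\quad\mathbb E\xi_j^2\le M,\quad\mathbb P[\omega_j\ne0]\le\varepsilon_t,\quad\mathbb E\omega_j\le M\nu\alpha_t,\quad\mathbb E\omega_j^2\le M\varepsilon_t\bar\alpha^2 .$$
With $\alpha'=\alpha_t/(1+\kappa)$, consider the events
$$\Omega_1=\Big\{\sum_{i\le j}\xi_i\ge\frac{\mu j}4\text{ for all }j\Big\},\qquad\Omega_2=\Big\{\sum_{i\le j}\omega_i\le\frac{\alpha'\mu j}8\text{ for all }j\Big\}.$$

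By Cantelli's inequality, $\xi_j\ge\mu/2$ has conditional probability at least some $p_1>0$. So with probability at least $p_1^m$, this holds for all $j\le m$. By the maximal inequality, the centered sum over $m<i\le j$ reaches $\mu j/4$ in absolute value for some $j$ with conditional probability at most $M/m$. For a large fixed $m$, we get $\mathbb P[\Omega_1]\ge p_1^m/2$.

Next let $m'=\lfloor\bar\alpha/\alpha_t\rfloor\ge1$. With probability at least $1-\nu$, the first $m'$ of the $\omega_j$ vanish. For large $t$, their conditional means are all at most $\alpha'\mu/16$. The centered sum over $m'<i\le j$ reaches $\alpha'\mu j/16$ for some $j$ with probability at most $M\varepsilon_t\bar\alpha^2/(\alpha_t^2m')\le M\nu$. Hence $\mathbb P[\Omega_2]\to1$, and $\mathbb P[\Omega_1\cap\Omega_2]\ge p_0:=p_1^m/4$ for large $t$.

Suppose that $\Omega_1\cap\Omega_2$ occurs and that all periods from $t$ on are calm. Let $N=\lceil1/\alpha_t\rceil$. Over the first $N$ visits, the step size of $(s,b)$ is nonincreasing and at least $\alpha_{t+N-1}\ge\alpha'$. By summation by parts, after $j\le N$ live visits $Q(s,b)$ has risen by at least $\alpha'\mu j/4$. No other entry of state $s$ has risen by more than $\alpha'\mu j/8$. So $b$ remains greedy, and by induction all $N$ visits are live.

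But then $V(s)$ has risen by at least $\mu/(4(1+\kappa))>2\theta$, which contradicts calmness. This proves the claim. □

### Completion of the proof

Fix a path on which Lemma 1(b) holds and Lemma 7 holds for all $(\pi,s,b)$. In Lemma 5(a), the policy is the same for all $\theta<d/2$. Hence $V_t\to V^\pi$ for some $\pi$. For every small $\theta$, we may therefore choose $\eta\le\theta$ and $T$ such that the path is $(B,\eta,T)$-regular and $\|V_t-V^\pi\|\le\theta$ for $t\ge T$. The bound $B$ does not depend on $\theta$.

*Part 1.* Cut time into blocks. By (2), the number of periods in a block starting at $k$ is within a constant factor of $1/\alpha_k$, and $1/\alpha_k\le1/\alpha_1+\kappa k$.

By (1), (2) and (5), the share of a block's periods in which $a_k\ne g_k$ or $g_k\ne\pi(s_k)$ tends to zero. By (R2), the share spent in each state is eventually bounded away from zero. Since a block's size is at most a constant times its starting date, the first set of periods has density zero and each state has positive lower density. When $a_k=g_k=\pi(s_k)$ and $k\ge t_0$, the consumer plays $\mathrm{BR}(s_k,\pi(s_k))$. This proves part 1.

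*Parts 2 and 3, and stability.* Fix $s$ and $b\ne\pi(s)$. Abbreviate $V=V^\pi(s)$, $O=O^\pi(s,b)$ and $C=C^\pi(s,b)$. The pair $(s,b)$ is updated infinitely often and $\sum_n\alpha_n=\infty$. So the weight of any fixed $X_t(s,b)$ in later entries vanishes.

Suppose that $b$ is greedy in state $s$ finitely often. Lemma 6, with $\theta\to0$, gives $Q_t(s,b)\to C$. Since $Q_t(s,b)\le V_t(s)$, we have $C\le V$, and hence $C<V$.

Suppose instead that $b$ is greedy in state $s$ infinitely often. Then $O<V$ by Lemma 7. Lemma 6 gives $V=\limsup_tQ_t(s,b)\le\max\{O,C\}$, and hence $C>V$. For late $t$, let $k<t$ be the last period with $(s_k,g_k)=(s,b)$. Then $X_{k+1}(s,b)\ge V-M\theta$. Lemma 6 on $[k+1,t)$ gives $X_t(s,b)\ge V-M\theta$. Thus $Q_t(s,b)\to V$.

In both cases $\min\{O,C\}<V$ and $Q_t(s,b)\to\min\{V,C\}$, and the sign of $C-V$ determines the case. So $\pi$ is stable.

Now consider the entry $(s,\pi(s))$. By (R2) and (5), every late block contains a period in which $\pi(s)$ is greedy in state $s$. Just after such a period, the entry of $X$ is within $M\theta$ of $V$. By (1), it moves by at most $M\eta$ before the next such period. Hence $Q_t(s,\pi(s))\to V=C^\pi(s,\pi(s))$.

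Finally, let $C>V$, and index the updates of $(s,b)$ by their counter. Apply Lemma 8(b) to the running weight of the stray updates since $T$. It shows that their share among all updates of $(s,b)$ is eventually at most $M\theta$. Apply it also to $X(s,b)-V$. It shows that the average target is eventually within $M\theta$ of $V$. The share $x$ of greedy updates therefore eventually satisfies
$$|xO+(1-x)C-V|\le M\theta .$$
Letting $\theta\to0$ gives the formula in part 3. □

## A.2. Proof of Theorem 2

Let $\mathcal P$ be the set of pairs with $O^\pi(s,b)>V^\pi(s)$. Since $\pi$ is stable, there is a $\Delta\in(0,1]$ with $C^\pi(s,b)\le V^\pi(s)-\Delta$ on $\mathcal P$. For $\theta\in(0,1)$, let $\mathcal U$ be the open set of tables that satisfy, for all $s$ and $b\ne\pi(s)$,
$$|Q(s,\pi(s))-V^\pi(s)|<\theta,\qquad V^\pi(s)-2<Q(s,b)<V^\pi(s)-1 .$$
Take $B$ from Lemma 1(a) with $B_0=\|V^\pi\|+2$. Let $\theta$ be small relative to $\Delta$ and $d$, and let $\eta\le\theta$ be small enough for Lemma 5. We show that every $(B,\eta,T)$-regular path with $Q_T\in\mathcal U$ has $\|V_t-V^\pi\|\le M\theta$ for all $t\ge T$.

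By (L4) and Lemma 5(b), $V_t\ge V^\pi-2\theta$ for all $t\ge T$.

Let $t^*\le\infty$ be the first period from $T$ on in which $X(s,b)>V^\pi(s)-\Delta/2$ for some pair in $\mathcal P$. Then $t^*>T$. One update moves $X$ by at most $2B\eta$, so the pairs in $\mathcal P$ satisfy $X_k(s,b)\le V^\pi(s)$ up to and including $t^*$. All other pairs satisfy $H_aV^\pi(s)\le V^\pi(s)$. Lemma 3, with $W=V^\pi$ and $\zeta=\theta$, gives $V_k\le V^\pi+M\theta$ for $T\le k\le t^*$.

Before $t^*$ no pair in $\mathcal P$ is greedy, because its entry of $Q$ is at most $V^\pi(s)-\Delta/2+\eta<V^\pi(s)-2\theta$. If $t^*$ were finite, Lemma 6 on $[T,t^*)$ would give
$$X_{t^*}(s,b)\le V^\pi(s)-\Delta+M\theta<V^\pi(s)-\Delta/2$$
for every pair in $\mathcal P$, a contradiction. So $t^*=\infty$ and the bound holds. Since $M\theta<d$, Theorem 1 implies that $\pi_\infty=\pi$ on almost all such paths.

*Part 1.* Take $Q^0\in\mathcal U$ and $T=K$. The counters equal $K\ge c_1E_K$, so Lemma 1(a) applies.

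*Part 2.* Every action has positive probability in every period. By inequality (6) below, from any state other than $s$, and whatever the players do, the function $h_s$ falls by at least one with positive probability. So over any finite horizon there is positive probability that play cycles through all pairs $(s,a)$, completing each cycle within $|S||A|(\bar h+1)$ periods.

Given the next state, profit has support $\mathbb R$. We can therefore also require that every updated entry lands in its interval in the definition of $\mathcal U$, and the probability remains positive.

For large $T$, these histories have $Q_T\in\mathcal U$. Their counters grow linearly in $T$, and so exceed $c_1E_T$ because $E_T/T\to0$. By Lemma 1(a), the path is then regular with conditional probability at least $1/2$. □

## A.3. Proof of Theorem 3

By (L4), $L(Q^0)\ge V^\sigma$. Apply Lemma 1(a) with $T=K$, and Lemma 5(b) with some $\theta<d$. With probability tending to one, $V_t\ge V^\sigma-\theta$ for all $t$. By Theorem 1, $V^{\pi_\infty}\ge V^\sigma-\theta$ on this event, and so $V^{\pi_\infty}\ge V^\sigma$.

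An optimistic table satisfies the hypothesis for $\sigma=\pi^*$. The inequality $V^{\pi_\infty}\ge V^{\pi^*}$ forces $\pi_\infty=\pi^*$. □

## A.4. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Every $\pi\ne\pi^*$ has a pair with $O^\pi(s,b)>V^\pi(s)$. By Theorem 1, it suffices to show that $C^\pi(s,b)>V^\pi(s)$ as well.

In case 1 this is immediate. If $\delta=0$ and $w=-r$, then $O^\pi(s,b)=\min_yr(s,b,y)\le C^\pi(s,b)$, as claimed.

In case 2, $V^\pi$ and $O^\pi$ do not depend on $\ell$, while $C^\pi\to O^\pi$ as $\ell\to1$. There are finitely many policies, so one threshold serves for all. □

*Proof of Proposition 1.* 1. By Theorem 1 and the law of large numbers, the average of $r(s_t,a_t,y_t)$ converges almost surely to $\sum_sq(s)V^{\pi_\infty}(s)$. Bounded convergence and Theorem 3 give the claim. In the same way, consumers' average payoff tends to its value in the Stackelberg outcome.

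2. Consumers observe everything on which the firm conditions. On the path of a pure-strategy equilibrium they therefore know $a_t$, and no signal contradicts this belief. They play $\mathrm{BR}(s_t,a_t)$, so expected profit in state $s$ is at most $V^{\pi^*}(s)$.

3. In state 3, low quality earns at least 3 and high quality at most 2. So low quality is eventually greedy there almost surely, whatever consumers do, and $\liminf_t\mathbb P[a_t=\mathrm{low}]\ge q_3$.

Under opacity, every late consumer therefore assigns probability below $1/2$ to high quality after every signal, and returns the product. The estimates converge to the profits against a return, so the algorithm plays high quality only in state 1. The firm earns $q_2+3q_3$ and consumers earn $2q_1+q_2+q_3$.

The Stackelberg policy plays high quality in states 1 and 2. By part 1, the transparent payoffs tend to $2q_1+2q_2+3q_3$ and $3q_1+3q_2+q_3$. Both are strictly larger. □

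## A.5. Auxiliary lemmas

**Lemma 8.** *(a) Let $x_{k+1}=(1-b_k)x_k+b_kv_k$ with $b_k\in[0,1]$ and $x_m=0$. If $\gamma\ge0$ and $\sum_{k=j}^{n-1}b_kv_k\le\gamma$ for all $m\le j<n$, then $x_n\le\gamma$.*

*(b) Let $x_{n+1}=(1-\alpha_n)x_n+\alpha_nv_n$ for $n\ge m$. Then*
$$\limsup_N\Big|\frac1N\sum_{n=m}^Nv_n\Big|\le(1+2\kappa)\limsup_n|x_n|.$$

*Proof.* (a) We have $x_n=\sum_kb_kv_k\prod_{k<i<n}(1-b_i)$. The products are nonnegative, nondecreasing in $k$, and equal to one at $k=n-1$. By summation by parts, $x_n$ is a convex combination of the sums in the hypothesis.

(b) Write $v_n=x_n+(x_{n+1}-x_n)/\alpha_n$ and sum by parts. Then use $0\le1/\alpha_{n+1}-1/\alpha_n\le\kappa$ and $1/\alpha_N\le1/\alpha_1+\kappa N$. □

*Proof of Lemma 1.* We condition on a history as in (a). An event is *likely* if its conditional probability tends to one uniformly as $T\to\infty$. By the maximal inequality, if the total variance of a sequence of martingale differences tends to zero, it is likely that their sums over all intervals are below any fixed tolerance in absolute value. Note that for each pair,
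$$\sum_{k\ge T}\beta_k^2\,\mathbb 1\{s_k=s,\,a_k=a\}\le\Sigma_T:=\sum_{n\ge c_1E_T}\alpha_n^2\to0 .$$

*Condition (R2).* Let $h_s(s')$ be the largest expected time to reach $s$ from $s'$, over all choices of both players' actions, with $h_s(s)=0$. By Assumption 1, every stationary choice reaches $s$. So $h_s$ is finite and satisfies Bellman's equation (Bertsekas and Tsitsiklis, 1996, Section 2.2). In particular,
$$h_s(s')\ge1+\sum_{s''}P(s''|s',a,y)\,h_s(s'')\qquad\text{for all }s'\ne s\text{ and all }a,y.\tag{6}$$
Let $\bar h=\max_{s,s'}h_s(s')$ and $c=1/(1+\bar h)$. Put $\psi_k=c\,\big(\mathbb E[h_s(s_{k+1})|\mathcal F_k]-h_s(s_{k+1})\big)$, a martingale difference bounded by one. By (6),
$$\mathbb 1\{s_k=s\}\ge c+\psi_k+c\,\big(h_s(s_{k+1})-h_s(s_k)\big).$$
For nonincreasing weights $\gamma_k\ge0$ and an interval $I$ starting at $i$, summation by parts gives
$$\sum_{k\in I}\gamma_k\mathbb 1\{s_k=s\}\ge c\sum_{k\in I}\gamma_k-\gamma_i+\sum_{k\in I}\gamma_k\psi_k .\tag{7}$$
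With $\gamma_k=\alpha_k$, this shows that (R2) is likely.

*Condition (R3).* Given $\mathcal F_k$, an experiment selects $(s,a)$ with probability $\varepsilon_k\mathbb 1\{s_k=s\}/|A|$. So (7) with $\gamma_k=\varepsilon_k$ gives
$$n_t(s,a)\ge n_T(s,a)+2c_1(E_t-E_T)-1+m_t .$$
Here $(m_t)$ is a martingale with $m_T=0$, whose increment in period $k$ has second moment at most $4\varepsilon_k$.

Since $\sum_k\varepsilon_k/E_k^2<\infty$, the maximal inequality makes it likely that $|m_t|\le c_1E_t/4$ for all $t\ge T$. For large $T$, this implies $n_t(s,a)\ge c_1E_t/2$ for all $t\ge T$. Then (R3) follows from Assumption 2.

If the same inequality is started at period $K$, the martingale strong law gives $m_t/E_t\to0$. Hence $\liminf_tn_t(s,a)/E_t\ge2c_1$ almost surely.

*Condition (R4).* The summands are martingale differences with total variance at most $\Sigma_T$. So (R4) is likely.

*Condition (R1).* Let the table $U_t$ start at $U_T=0$ and be updated with target $u_k$. Profits have conditional means in $[-\bar r,\bar r]$ and bounded conditional variances. By the bound $\Sigma_T$ and Lemma 8(a), applied to the centered profits and to their negatives, it is likely that $\|U_t\|\le\bar r+1$ for all $t\ge T$.

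The table $Q_t-U_t$ is updated with target $\delta V_k(s_{k+1})$. If $\sup_t\|U_t\|\le R$, induction gives $\|Q_t-U_t\|\le\max\{\|Q_T\|,\,\delta R/(1-\delta)\}$. Hence
$$\sup_{t\ge T}\|Q_t\|\le\|Q_T\|+R/(1-\delta).$$
So it is likely that $\|Q_t\|\le B_1:=B_0+(\bar r+1)/(1-\delta)$ for all $t\ge T$, and then $|f_t|\le B_1$ too. If the argument is started at period $K$, the martingales have finite total variance and are almost surely bounded. So $(Q_t)$ is almost surely bounded.

Now let $X_T=Q_T$. The table $Q_t-X_t$ starts at zero and is updated with target $z_k-f_k$. The martingale differences
$$\beta_k(z_k-f_k)\,\mathbb 1\{s_k=s,\,a_k=a,\,\|Q_k\|\le B_1\}$$
have total variance at most a constant times $\Sigma_T$. By Lemma 8(a), it is likely that $\|Q_t-X_t\|\le\eta$ for all $t\ge T$. This proves (a) with $B=B_1+1$.

*Part (b).* We have shown that almost surely $(Q_t)$ is bounded and the counters are eventually at least $c_1E_t$. Fix an integer $B_0$, the corresponding $B$, and $\eta$. On the event $\sup_t\|Q_t\|\le B_0$, the hypothesis of (a) holds for all large $T$. Letting $T\to\infty$ in (a) shows that, almost surely on this event, the path is $(B,\eta,T)$-regular for some $T$. It remains to let $B_0$ and $1/\eta$ range over the integers greater than one. □
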